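# Model-Agnostic Assortment Optimization in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-agnostic assortment optimizer sees the choice model only through an oracle for expected revenue. Existing optimizers of this kind have guarantees that apply to special models, lose a constant or logarithmic factor, or require exponential time. We give one deterministic revenue-oracle algorithm that is a fully polynomial-time approximation scheme (FPTAS) whenever revenue depends analytically on a bounded number of hidden totals, possibly combined along a tree of bounded depth. It is told neither the parameters nor the functional form. The class includes mixed logit with a fixed number of segments, nested logit with any number of nests (listed consecutively), cross-nested logit with a fixed number of nests, and neural variants of these, with or without capacity constraints. The key theorem states that two partial assortments with nearly equal revenue after every short completion have nearly equal revenue after every completion. We also show that analyticity cannot be weakened to infinite differentiability. For regular models in that larger class, no algorithm with subexponentially many oracle calls improves on the worst-case ratio of revenue-ordered assortments.

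## 1 Introduction

In assortment optimization, a firm chooses which products to offer so as to maximize expected revenue under a discrete choice model. The strongest algorithms are built for one model at a time. They read its parameters and exploit its formula, so a new model calls for a new algorithm.

Yang et al. [21] ask for an optimizer that is model-agnostic, near-optimal and efficient at once, and that needs only a revenue oracle. Their particle method performs very well on mixed logit and nested logit benchmarks. Its guarantee, however, needs time of order $\exp(n/\epsilon)$ to reach gap $\epsilon$ with $n$ products, which exceeds the cost of enumeration. To our knowledge, no revenue-oracle algorithm has been shown to reach a $1-\epsilon$ fraction of the optimum in polynomial time on either benchmark family.

We show that a single algorithm does so on both families, and on a much larger class that we call *analytic aggregation models*. The exponent of the polynomial depends on the family, for example on the number of segments. The magnitudes of the attractions and prices do not enter, and we assume no identifiability, separation or regularity.

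The method has three steps: *branch, probe, merge*. It decides the products one at a time and maintains a population of partial assortments, called particles. It probes each particle by adding a few undecided products and calling the oracle. It merges particles that no probe tells apart. In effect it runs a dynamic program whose states it never sees.

The difficulty is to show that merging is safe, since two particles might agree on all short completions and differ on a long one. Theorem 1 rules this out: completions of constant size control all completions, up to a polynomial factor. Its proof rests on a finiteness property of convergent power series.

We also show that analyticity is what makes this possible. If the same models are only required to be infinitely differentiable, they remain easy when their parameters are known. Through an oracle, however, exponentially many calls are needed to beat the worst-case ratio of revenue-ordered assortments (Theorem 3).

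These are complexity results. The exponents are large, and outside mixed logit we prove that they exist without computing them.

### Literature Review

**Approximation schemes for known models.** Désir et al. [8] give an FPTAS for a fixed number of logit segments, and prove strong inapproximability when that number is unbounded. Segev [18] gives an FPTAS for capacitated nested logit. Woeginger [20] and Mittal and Schulz [16] give general frameworks that round an explicit state. Our count of states (Proposition 1) uses that classical idea. All these algorithms must be able to compute the state from the parameters.

**Methods for general choice models.** Farias et al. [9] study the revenue-oracle problem and prove that a local search is optimal under multinomial logit; see also [11]. Revenue-ordered assortments lose a logarithmic factor [2, 4]. Udwani [19] obtains constant factors from submodular orders. We obtain $1-\epsilon$ on NP-hard families.

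**Learning from small assortments.** Identification from choice probabilities has been studied for mixtures of two logits [6] and for nested logit [22], by arguments specific to those models. Predicting an arbitrary random utility model requires assortments of size $\Theta(\sqrt n)$ [5]. Our algorithm observes only revenue and identifies no parameters.

**Borrowed ideas.** Merging prefixes that agree on test suffixes comes from automata learning [1]. There an equivalence oracle supplies missing tests, and we have none. Our use of Higman's lemma [12] adapts the proofs of Noetherianity up to symmetry for polynomial rings [3, 7, 13]. The lower bound hides a random subset, as in value-oracle bounds for submodular maximization [10].

## 2 Assortment Optimization

There are $n\ge2$ products, with prices $r_j\ge 0$. An assortment $S\subseteq[n]$ earns
$$r(S)=\sum_{j\in S}r_j\,\mathbb P(j\mid S).$$
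We write $r^\star$ for the largest revenue of a feasible assortment. An algorithm may call an oracle for $r(S)$. Running time counts oracle calls and arithmetic operations.

We first specify the formulas that a model may use. Below, $\circ$ is the coordinatewise product.

**Definition 1 (Analytic link family).** *A set $\mathcal G$ of functions $g:\mathbb R_+^d\to\mathbb R_+$ is* analytic *if there are a compact set $\Theta\subset\mathbb R^p$, a number $\eta\in(0,1)$, and a function $\Gamma$, real-analytic near $\Theta\times[-\eta,\eta]^d$ with $\Gamma(\theta,0)=1$ on $\Theta$, such that the following holds. For every $g\in\mathcal G$ and $y\in\mathbb R^d_+$, some $\theta\in\Theta$ satisfies*
$$g\big(y\circ(1+u)\big)=g(y)\,\Gamma(\theta,u)\qquad\text{for all }u\in[-\eta,\eta]^d. \tag{1}$$
*The family is* smooth *if $\Gamma$ is only required to be $C^\infty$.*

Thus percentage changes in the inputs determine the percentage change in the output through finitely many bounded quantities, such as market shares. For $g(y)=y_1+y_2$, take $\Gamma=1+\theta u_1+(1-\theta)u_2$, where $\theta$ is the share of $y_1$.

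**Lemma 1 (Closure).** *The following families are analytic:*

1. *the nonnegative constants, the coordinate functions, $y_1+y_2$ and $y_1y_2$;*
2. *the powers $y^\gamma$ with $|\gamma|\le\bar\gamma$, where $0^\gamma:=0$;*
3. *the functions $H\big(\xi,\frac{y_1}{1+y_1},\dots,\frac{y_d}{1+y_d}\big)$ with $\xi\in\Xi$, where $\Xi$ is compact and $H$ is positive and analytic near $\Xi\times[0,1]^d$.*

*Finite unions and compositions of analytic families are analytic. The same closure holds for smooth families.*

The proof is in Appendix A. In particular, all formulas of a given length built from sums, products, quotients and bounded powers form one analytic family, whatever nonnegative constants they contain.

**Definition 2 (Aggregation model).** *A model of type $(\mathcal G,h)$ has a rooted tree whose leaves are the products, all at depth $h$. Leaf $j$ has vectors $v_j,\rho_j\in\mathbb R^d_+$ and outputs*
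$$V_j(S)=v_j\mathbf 1\{j\in S\},\qquad R_j(S)=\rho_j\mathbf 1\{j\in S\}.$$
*An internal node $w$ has offsets $y_w,z_w\in\mathbb R_+^d$, a nondecreasing map $\varphi_w:\mathbb R_+^d\to\mathbb R_+^d$, and a $d\times d$ matrix-valued map $M_w$. All entries of these maps lie in $\mathcal G$. With sums taken over its children, the node computes*
$$Y_w=y_w+\sum_{w'}V_{w'},\quad Z_w=z_w+\sum_{w'}R_{w'},\quad V_w=\varphi_w(Y_w),\quad R_w=M_w(Y_w)Z_w.$$
*The revenue is $r(S)=\mathbf 1^\top R_{\rm root}(S)$. The root needs no map $\varphi$.*

Here $V$ measures attraction and $R$ measures price-weighted attraction. Each example below has $\rho_j=r_jv_j$ and $z_w=0$, and its links are analytic by Lemma 1.

- *Mixed logit (MMNL) with $C$ segments.* Take $h=1$, $d=C$ and $v_j=(v_j^c)_c$. The root has offset $(v_0^c)_c$ and $M=\operatorname{diag}(\alpha_c/Y_c)$, where $\alpha_c$ is the weight of segment $c$.

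- *Nested logit (NL) with any number of nests.* Take $h=2$ and $d=1$. Nest $g$ has offset $v_0^g$, $\varphi=Y^{\gamma_g}$ and $M=Y^{\gamma_g-1}$, with $0<\gamma_g\le\bar\gamma$. The root has offset $v_0$ and $M=1/Y$. This allows $\gamma_g>1$ and within-nest no-purchase options. Larger $h$ gives multilevel NL.

- *Cross-nested logit with $d$ nests.* Take $h=1$ and $M=\operatorname{diag}\big(Y_g^{\gamma_g-1}/(v_0+\sum_{g'}Y_{g'}^{\gamma_{g'}})\big)$.

- *Models with assortment effects.* Any model $\mathbb P(j\mid S)=\sum_{c\le d}v_{jc}\,g_c\big(\sum_{i\in S}v_i\big)$ with analytic links has $h=1$. For instance, the segment weights and outside options of an MMNL model may be positive outputs of a neural network applied to the features $Y_c/(1+Y_c)$. The network must have fixed size, bounded weights and analytic activations.

The products are *listed by nest* if the leaves below each node form an interval of $[n]$. When $h=1$, every order qualifies. This includes NL with a bounded number of nests.

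## 3 Our Method

We first treat the unconstrained problem. After $t$ products have been decided, a particle is a set $S\subseteq[t]$ and a completion is a set $U\subseteq[n]\setminus[t]$. We need a cheap test of whether two particles are interchangeable (Section 3.1) and a bound on how many can be mutually distinct (Section 3.2).

### 3.1 Short Look-aheads

**Theorem 1 (Short completions control all completions).** *For every analytic $\mathcal G$ and every $h$ there is an integer $L_0$ with the following property. In every model of type $(\mathcal G,h)$, for all $S,S'\subseteq[n]$ and all $U$ disjoint from $S\cup S'$,*
$$|r(S\cup U)-r(S'\cup U)|\;\le\; n^{L_0}\max_{J\subseteq U,\ |J|\le L_0}|r(S\cup J)-r(S'\cup J)|. \tag{2}$$

The proof is in Appendix B. To see the idea, let $f(U)$ be the difference on the left. We show that a constant fraction of any large $U$ can be deleted while $|f|$ falls by at most a constant factor. After $O(\log n)$ deletions, a set of constant size remains. The deletion step comes from an identity: for some $m$, the value of an analytic function at a sum of $m$ small vectors is a combination, with bounded coefficients, of its values at the proper subsums.

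For MMNL there is an elementary explicit bound. Let $\Pi(U)$ be the product of the $2C$ denominators in $f(U)$. Then $f\Pi$ is a polynomial of degree at most $2C$ in the indicator vector of $U$. Möbius inversion gives
$$|f\Pi(U)|\le(2n+2)^{2C}\max_{J\subseteq U,\,|J|\le 2C}|f\Pi(J)|.$$
Since $0<\Pi(J)\le\Pi(U)$ and $2n+2\le n^3$, we may take $L_0=6C$. This argument is unavailable for real powers and general links.

### 3.2 Population Size

**Proposition 1 (Few distinct particles).** *For every smooth $\mathcal G$ and every $h$ there is $c_0$ with the following property. Consider a model of type $(\mathcal G,h)$ listed by nest, and let $t\in[n]$ and $\delta\in(0,1)$. The subsets of $[t]$ can be split into at most $(n/\delta)^{c_0}$ classes so that any $S,S'$ in one class satisfy*
$$r(S\cup U)\le e^{\delta}\,r(S'\cup U)\qquad\text{for all }U\subseteq[n]\setminus[t].$$

The proof is in Appendix C. The classes depend on the hidden parameters and are used only in the analysis.

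### 3.3 Algorithm

> **ALGORITHM 1: Look-ahead particle search**
>
> **Input:** accuracy $\epsilon\in(0,1)$ and look-ahead $L\ge1$.
>
> Set $\delta=\epsilon/(2n^{L+1})$ and $\mathcal P_0=\{\varnothing\}$. For $t=1,\dots,n$:
>
> 1. **Branch.** The candidates are $S$ and $S\cup\{t\}$ for $S\in\mathcal P_{t-1}$.
> 2. **Probe.** For each candidate $S$ and each $J\subseteq[n]\setminus[t]$ with $|J|\le L$, evaluate $r(S\cup J)$. Let $\hat r$ be the largest revenue seen so far.
> 3. **Merge.** Start from $\mathcal P_t=\varnothing$ and scan the candidates. Add $S$ unless some $S'\in\mathcal P_t$ has $|r(S\cup J)-r(S'\cup J)|\le\delta\hat r$ for all probes $J$.
>
> **Return** the best assortment evaluated.

## 4 Handling Capacity Constraints

Let the feasible family be closed under taking subsets. Suppose each feasible $S\subseteq[t]$ has a *label*, with at most $Q$ labels for each $t$, such that sets with equal labels have the same feasible completions. Feasibility and labels must be computable in polynomial time.

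The unconstrained problem has $Q=1$. For $|S|\le K$, the label is $|S|$. For per-nest capacities, it is the number of chosen products in the nest of product $t+1$. Imposing both gives $Q\le(n+1)^2$.

Algorithm 1 changes in two ways. It skips infeasible candidates and probes, and it compares only particles with equal labels. Every oracle call is therefore on a feasible assortment.

## 5 Performance Guarantees

### 5.1 Exact Revenues

**Theorem 2 (A model-agnostic FPTAS).** *Let $\mathcal G$ be analytic, and consider any model of type $(\mathcal G,h)$ with constraints as in Section 4.*

1. *If $L\ge L_0(\mathcal G,h)$, Algorithm 1 returns a feasible assortment with revenue at least $(1-\epsilon)r^\star$.*
2. *If the products are listed by nest, its running time is at most $(Qn/\epsilon)^{c}$, where $c$ does not depend on the model beyond $\mathcal G$ and $h$, for each fixed $L$.*

*Consequently, for products listed by nest, running the algorithm with $L=1,2,\dots$ and keeping the best assortment reaches revenue $(1-\epsilon)r^\star$ within time polynomial in $Q$, $n$ and $1/\epsilon$. This procedure is the same for every $\mathcal G$ and $h$.*

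*Proof.* (1) Let $S^\star$ be optimal and put $U_t=S^\star\setminus[t]$. We construct $S_t\in\mathcal P_t$ such that $S_t\cup U_t$ is feasible and
$$r(S_t\cup U_t)\ge(1-t\,n^L\delta)\,r^\star .$$
Start with $S_0=\varnothing$. Given $S_{t-1}$, the set $S=S_{t-1}\cup(S^\star\cap\{t\})$ is a feasible candidate, and $S\cup U_t=S_{t-1}\cup U_{t-1}$. If $S$ is kept, put $S_t=S$.

Otherwise, let $S_t$ be the particle that caused its rejection. Their labels agree, so $S_t\cup U_t$ is feasible. Every $J\subseteq U_t$ with $|J|\le L$ was probed for both particles, with a difference of at most $\delta\hat r\le\delta r^\star$. By Theorem 1, replacing $S$ by $S_t$ loses at most $n^L\delta r^\star$.

Finally, $S_n$ was evaluated, and $r(S_n)\ge(1-\epsilon/2)r^\star$.

(2) Suppose two candidates share a label and a class of Proposition 1. On each probe their revenues differ by at most $(1-e^{-\delta})\hat r\le\delta\hat r$, so they are not both kept. Hence $|\mathcal P_t|\le Q(n/\delta)^{c_0}$. The number of oracle calls is at most
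$$2n\,(n+1)^L\,Q\,(n/\delta)^{c_0},$$
and the remaining work is polynomial in this number. ∎

Three points clarify the statement.

- The listing of the products affects only the running time. The revenue guarantee holds in every order.
- To stop with a guarantee, one needs an upper bound on $L_0$. Without it, the procedure is an anytime method.
- The exponent must depend on the family. The function $\mathbf 1\{y=0\}$ satisfies (1) with $\Gamma=1$. So for any hidden $k$-set $A$, the revenue $\mathbf 1\{S=A\}$ is an analytic aggregation model with $d=k+1$. Finding $A$ takes $\Omega\big(\binom nk\big)$ calls.

### 5.2 Sampled Revenues

Because (2) loses only a polynomial factor, the oracle can be replaced by real or simulated customers.

**Corollary 1 (Purchase data suffice).** *In the setting of Theorem 2, fix $L\ge L_0$, let the products be listed by nest, and let all prices be at most $\bar r$. Suppose the algorithm observes only the payments of independent customers. With probability at least $1-\beta$, it finds revenue at least $r^\star-\epsilon\bar r$ using time and customers polynomial in $Q$, $n$, $1/\epsilon$ and $\log(1/\beta)$.*

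*Proof.* Estimate each requested revenue once, from $\lceil8\delta^{-2}\ln(2^{n+1}/\beta)\rceil$ customers, and use the merging threshold $\delta\bar r$. By Hoeffding's inequality [14] and a union bound over all assortments, every estimate is within $\delta\bar r/4$ with probability at least $1-\beta$.

Merged particles then truly differ by at most $3\delta\bar r/2$ on each probe. Merging loses at most $3\epsilon\bar r/4$ in total, and the final selection loses at most $\delta\bar r/2\le\epsilon\bar r/4$. Proposition 1 with $\delta/2$ bounds the population. ∎

## 6 The Role of Analyticity

Proposition 1 needs only smoothness, so smooth models have small dynamic programs too. An oracle algorithm, however, cannot find them.

A model is *regular* if $\mathbb P(j\mid S)\ge\mathbb P(j\mid S')$ whenever $S\subseteq S'$ and $j\in S\cup\{0\}$. For distinct prices $0<p_1<\dots<p_s$, put $p_0=0$ and
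$$\Lambda=\sum_{l=1}^s\frac{p_l-p_{l-1}}{p_l}\le 1+\ln\frac{p_s}{p_1}.$$
Berbeglia and Joret [4, Theorem 3.2] prove that in every regular model, the best of the $s$ sets $\{j:r_j\ge p_l\}$ earns at least $r^\star/\Lambda$. They also show that this analysis is tight for that heuristic. We show that the ratio is tight for all algorithms with subexponentially many calls.

**Theorem 3 (Smooth models).** *Fix the prices $p_1,\dots,p_s$ and $\epsilon>0$. There are a smooth family $\mathcal G$ and $c>0$ such that the following holds for infinitely many $n$. Consider any randomized algorithm that knows the prices and makes at most $e^{cn}$ calls, each returning all choice probabilities of an assortment. On some unconstrained regular model of type $(\mathcal G,1)$, its expected revenue is at most $(1/\Lambda+\epsilon)\,r^\star$.*

The proof is in Appendix D.

## 7 Conclusion

For analytic aggregation models, a revenue oracle is enough to optimize to any accuracy in polynomial time, and one algorithm serves the whole class. For smooth regular models, revenue ordering already attains the best ratio possible with subexponentially many calls. Two questions remain open here. One is to bound the look-ahead effectively for general analytic links. The other is to find a suitable product order from revenue calls when there are many unknown nests.

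## A Link Families (Proof of Lemma 1)

For constants, coordinates, products and powers, take $\Gamma$ to be $1$, $1+u_c$, $(1+u_1)(1+u_2)$ and $(1+u)^\theta$, respectively. Sums were treated after Definition 1.

For item 3, let $\theta=(\xi,s)$ with $s_c=y_c/(1+y_c)$. Take
$$\Gamma(\theta,u)=\frac{H(\xi,s')}{H(\xi,s)},\qquad s'_c=\frac{s_c(1+u_c)}{1+s_cu_c}\in[0,1].$$

For a finite union, pad the parameter sets to a common dimension and translate them to have disjoint neighborhoods.

For a composition $g(g_1,\dots,g_e)$, let $\Gamma$ serve the outer family and $\Gamma'$ the inner one. Then
$$\Gamma\big(\theta,\ \Gamma'(\theta_1,u)-1,\ \dots,\ \Gamma'(\theta_e,u)-1\big)$$
satisfies (1) with parameter $(\theta,\theta_1,\dots,\theta_e)$. By compactness, the inner arguments stay in the allowed cube for all sufficiently small $u$. The last two constructions also preserve smoothness. ∎

## B Short Look-aheads (Proof of Theorem 1)

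### B.1 A Subsum Inequality

For vectors $b_1,\dots,b_m$ and $I\subseteq[m]$, write $b_I=\sum_{i\in I}b_i$.

**Lemma 2 (Subsum inequality).** *Let $\Theta\subset\mathbb R^p$ be compact, and let $F$ be real-analytic near $\Theta\times\{0\}\subset\mathbb R^p\times\mathbb R^e$. There are $m\ge1$, $\kappa\ge1$ and $\eta>0$ such that, for all $\theta\in\Theta$ and $b_1,\dots,b_m\in[-\eta,\eta]^e$,*
$$|F(\theta,b_{[m]})|\le\kappa\max_{I\subsetneq[m]}|F(\theta,b_I)|. \tag{3}$$

We use two classical facts.

- The ring of real convergent power series in finitely many variables is Noetherian and local [17]. By Krull's intersection theorem [15], each ideal $\mathcal J$ therefore equals $\bigcap_N(\mathcal J+\mathfrak m^N)$, where $\mathfrak m$ is the maximal ideal.
- (Dickson's and Higman's lemmas [12].) Consider an infinite sequence of tuples $(\alpha;\beta_1,\dots,\beta_l)$ of varying length, with $\alpha\in\mathbb N^p$ and $\beta_i\in\mathbb N^e$. Some tuple embeds in a later tuple $(\alpha';\beta'_1,\dots,\beta'_m)$. That is, $\alpha\le\alpha'$ and $\beta_i\le\beta'_{\iota(i)}$ coordinatewise for a strictly increasing map $\iota:[l]\to[m]$.

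*Proof.* Fix a point of $\Theta$ and translate it to the origin. Let $\mathcal O_m$ be the ring of convergent power series in $(\theta,b_1,\dots,b_m)$, and put $F_I=F(\theta,b_I)$. Define two ideals of $\mathcal O_m$:
$$\mathcal I_m=(F_I:I\subseteq[m]),\qquad \mathcal J_m=(F_I:I\subsetneq[m]).$$
We claim that $\mathcal I_m=\mathcal J_m$ for some $m\ge1$.

*Initial monomials.* Order monomials by total degree. Break ties lexicographically, with the variables listed as $\theta,b_1,b_2,\dots$. For $f\ne0$, let $\operatorname{in}(f)$ be the least monomial occurring in $f$. This order is preserved by multiplication by a monomial. It is also preserved by any relabeling $b_i\mapsto b_{\iota(i)}$ with $\iota$ strictly increasing.

If $\mathcal I_m\neq\mathcal J_m$, then some nonzero $f_m\in\mathcal I_m$ has an initial monomial shared by no element of $\mathcal J_m$. Indeed, suppose not, and take any $f\in\mathcal I_m$. We can repeatedly cancel its initial term by subtracting an element of $\mathcal J_m$. The remainder stays in $\mathcal I_m$, and it either vanishes or has a strictly larger initial monomial. Each degree has finitely many monomials, so $f\in\mathcal J_m+\mathfrak m^N$ for every $N$. Hence $f\in\mathcal J_m$, a contradiction.

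*Stabilization.* Suppose such an $f_m$ exists for every $m$. Apply Higman's lemma to the exponent tuples of the monomials $\operatorname{in}(f_m)$. We obtain $l<m$ and an increasing $\iota:[l]\to[m]$ such that the relabeled series $\iota f_l$ has an initial monomial dividing $\operatorname{in}(f_m)$.

The series $\iota f_l$ is a combination of the $F_{\iota(I)}$ with $I\subseteq[l]$. Each $\iota(I)$ is a proper subset of $[m]$, so $\iota f_l\in\mathcal J_m$. Multiplying by a monomial gives an element of $\mathcal J_m$ with initial monomial $\operatorname{in}(f_m)$. This contradicts the choice of $f_m$ and proves the claim.

*Uniformity.* We now have $F_{[m]}=\sum_{I\subsetneq[m]}c_IF_I$ with convergent series $c_I$. These are bounded near the origin, so (3) holds for $\theta$ near the chosen point.

If (3) holds for $m$, it holds for each $m'\ge m$ with radius $\eta/m'$: treat $b_m+\dots+b_{m'}$ as one vector. A finite cover of $\Theta$ therefore gives common values of $m$, $\kappa$ and $\eta$. ∎

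### B.2 Signed Models

A *signed model* is as in Definition 2, except that $\rho_j$ and $z_w$ may have negative coordinates. We denote its output by $f$.

**Proposition 2.** *For every analytic $\mathcal G$ and every $h$ there are $k$ and $b$ with the following property. Every signed model of type $(\mathcal G,h)$ with at most $n$ leaves, where $n\ge2$, satisfies*
$$|f(U)|\le n^b\max_{J\subseteq U,\ |J|\le k}|f(J)|\qquad\text{for all }U.$$

This implies Theorem 1. Run two copies of the given model side by side in dimension $2d$, with block-diagonal matrices. In the first copy, absorb the leaves of $S$ into their parents' offsets. In the second, do the same for $S'$ and negate every $\rho_j$ and $z_w$. Then give the leaves of $S\cup S'$ zero vectors.

On sets $U$ disjoint from $S\cup S'$, the output is $r(S\cup U)-r(S'\cup U)$. By Lemma 1, the links lie in an analytic family determined by $\mathcal G$. Take any integer $L_0\ge\max\{k,b\}$.

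### B.3 Proof of Proposition 2 for Depth One

Write
$$f(U)=\sum_{c=1}^d\mu_c\big(Y(U)\big)\,Z_c(U),$$
where $\mu_c$ is the $c$-th column sum of the root matrix. These sums lie in an analytic family. Let $(\Theta,\Gamma,\eta_0)$ be its data from Definition 1. Define
$$F\big((\theta_1,\dots,\theta_d,\zeta),(u,x)\big)=\sum_{c=1}^d\Gamma(\theta_c,u)\,(\zeta_c+x_c).$$
Lemma 2, with parameter set $\Theta^d\times[-1,1]^d$, gives $m$, $\kappa$ and $\eta$. Shrink $\eta$ so that $m\eta\le\eta_0<1$, and put $q=m+\lceil2d/\eta\rceil$. These constants depend only on $\mathcal G$.

*Choosing light blocks.* Let $|U|\ge q$. Partition $U$ into $q$ blocks, each of size at least $\lfloor|U|/q\rfloor\ge|U|/(2q)$. Write $v(B)=\sum_{j\in B}v_j$, and define $\rho(B)$ likewise.

Call a block $B$ heavy if $v_c(B)>\frac\eta2Y_c(U)$ for some $c$. Each coordinate makes at most $2/\eta$ blocks heavy. So there are $m$ blocks $B_1,\dots,B_m$ that are not heavy.

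Let $U_0$ be $U$ with these blocks removed, and put $y=Y(U_0)$. Then $y\ge(1-m\eta/2)Y(U)\ge Y(U)/2$. Hence $v(B_i)=y\circ u_i$ for some $u_i\in[0,\eta]^d$.

*Deleting a block.* For $\sigma>0$, put
$$\zeta_c=\mu_c(y)Z_c(U_0)/\sigma,\qquad x_{ic}=\mu_c(y)\rho_c(B_i)/\sigma .$$
Choose $\sigma$ so large that all $|\zeta_c|\le1$ and all $|x_{ic}|\le\eta$. Let $\theta_c$ be the parameter in (1) for $\mu_c$ at $y$. For every $I\subseteq[m]$,
$$f\Big(U_0\cup\bigcup_{i\in I}B_i\Big)=\sigma\,F\big((\theta_1,\dots,\theta_d,\zeta),(u_I,x_I)\big).$$
The factor $\sigma$ cancels in (3). We obtain $U'\subset U$ that omits at least one block, with
$$|f(U)|\le\kappa\,|f(U')|,\qquad |U'|\le\Big(1-\frac1{2q}\Big)|U|.$$

After at most $2q\ln n$ such steps, fewer than $q$ products remain. The proposition holds with $k_1=q$ and $b_1=2q\ln\kappa$.

### B.4 Proof of Proposition 2 for Greater Depth

We use induction on $h$, for all analytic families at once. Let $h\ge2$ and fix $U$.

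*Reducing to few children.* For a set $X$ of children of the root, let $U_X$ be the part of $U$ below $X$. The map $X\mapsto f(U_X)$ is a signed model of type $(\mathcal G,1)$ whose leaves are these children. Child $w$ has vectors
$$V_w(U)-V_w(\varnothing)\quad\text{and}\quad R_w(U)-R_w(\varnothing),$$
and the values at $\varnothing$ are added to the root's offsets. The first vector is nonnegative because every $\varphi$ is nondecreasing.

By Appendix B.3, some $X=\{w_1,\dots,w_e\}$ with $e\le k_1$ satisfies
$$|f(U)|\le n^{b_1}|f(U_X)|.$$
If $X$ is empty, we are done.

*Removing one level.* Restrict $f$ to the products below $X$. Delete the nodes $w_i$ and attach their children to a new root. Use $k_1+1$ groups of $d$ coordinates. The nodes formerly below $w_i$ act on group $i$ and output zero elsewhere.

In group $i$, the new root has the offsets of $w_i$. In group $0$, it has the old root's offsets plus the constant outputs of the children outside $X$. Let $Y^{(i)}$ and $Z^{(i)}$ be its totals in group $i$. Then
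$$f=\mathbf 1^\top M_{\rm root}\Big(Y^{(0)}+\sum_{i=1}^e\varphi_{w_i}(Y^{(i)})\Big)\cdot\Big(Z^{(0)}+\sum_{i=1}^eM_{w_i}(Y^{(i)})\,Z^{(i)}\Big).$$

This expression is linear in the $Z^{(i)}$. Its coefficients are built from $\mathcal G$ by a bounded number of sums, products and compositions. By Lemma 1, the restriction is a signed model of type $(\mathcal G',h-1)$, where $\mathcal G'$ is analytic and depends only on $\mathcal G$.

Applying the induction hypothesis to $U_X$ proves the proposition, with $k=k(\mathcal G',h-1)$ and $b=b_1+b(\mathcal G',h-1)$. ∎

## C Population Size (Proof of Proposition 1)

Call nonnegative vectors $y,y'$ *$\tau$-close* if $e^{-\tau}y\le y'\le e^\tau y$.

*Sensitivity.* The function $x\mapsto\ln\Gamma(\theta,e^x-1)$, with the exponential taken coordinatewise, vanishes at $0$. Its gradient is bounded near $0$, uniformly in $\theta$. So there is $D\ge1$ such that each $g\in\mathcal G$ maps $\tau$-close inputs to $D\tau$-close outputs when $\tau$ is small. Subdividing extends this to all $\tau$.

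Sums of nonnegative terms preserve closeness. Moreover, for any two assortments,
$$(Y_w,Z_w)\text{ are }\tau\text{-close}\ \Longrightarrow\ (V_w,R_w)\text{ are }(D+1)\tau\text{-close}. \tag{4}$$

*Few scales.* A *$\tau$-cell* is $\{0\}$ or an interval $[e^{i\tau},e^{(i+1)\tau})$ with $i\in\mathbb Z$. Call a nonnegative function of $S$ *sparse* if its values meet at most $n^{O(1)}$ of the $1$-cells. The implied constant may depend on $D$, $d$ and $h$.

The coordinates of leaf outputs and offsets are sparse. A sum of at most $n+1$ sparse functions is sparse, because it lies within a factor $n+1$ of its largest term.

Suppose the $2d$ coordinates of $(Y_w,Z_w)$ are sparse. Then the assortments split into $n^{O(1)}$ groups within which these vectors are $1$-close. By (4), the coordinates of $(V_w,R_w)$ are sparse. Induction over the $h$ levels shows that all node outputs are sparse, as are their sums over any fixed set of siblings.

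*The classes.* Call the root *open*, along with every internal ancestor of product $t+1$ if $t<n$. There are at most $h$ open nodes. Since the products are listed by nest, a non-open child of an open node has all its leaves in $[t]$ or none of them there.

For $S\subseteq[t]$, record at each open node the sums of $V$ and $R$ over the children whose leaves lie in $[t]$. This gives at most $2dh$ sparse numbers. Put $\tau=\delta/(D+1)^h$ and classify $S$ by their $\tau$-cells. There are at most $(n^{O(1)}/\tau)^{2dh}\le(n/\delta)^{c_0}$ classes.

Let $S,S'$ share a class and let $U\subseteq[n]\setminus[t]$. Children with no leaf in $[t]$ have identical outputs on $S\cup U$ and $S'\cup U$. Applying (4) up the chain of open nodes shows that the two revenues are $\delta$-close. ∎

## D Smooth Models (Proof of Theorem 3)

*Construction.* Fix a $C^\infty$, concave, nondecreasing function $\chi$ on $\mathbb R_+$ with $\chi(z)=z$ for $z\le1$ and $\chi(z)=2$ for $z\ge3$. Put $\omega(z)=\chi(z)/z$ and $\omega(0)=1$. Then $\omega$ is nonincreasing. Choose an integer $q\ge1$ with $(1+2/q)^s\le1+\epsilon/2$.

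For each $l\in[s]$, create a level of $(q+1)a$ products with price $p_l$, so that $n=s(q+1)a$. In each level, hide a uniformly random set $A_l$ of $a$ products. Let $S_l$ be the part of $S$ in level $l$, and put
$$X_l=\frac qa|S_l\cap A_l|,\qquad Y_l=\frac qa|S_l\setminus A_l|,\qquad z_l=\frac{qX_l}{1+Y_l}.$$

At a *plain stage* $l$, a customer makes a logit choice among $S_l$ and a pass option. Each product has attraction $q/a$, and passing has attraction $1$. A *distorted stage* is the same, except that the attractions of products in $A_l$ are multiplied by $\omega(z_l)$.

Class $i\in[s]$ has mass $\alpha_i=p_1/p_i-p_1/p_{i+1}$, where $1/p_{s+1}:=0$. Its customers visit distorted stages $1,\dots,i-1$ and then plain stage $i$. They stop at their first purchase and leave if they make none.

*The links are smooth.* The function $\omega$ satisfies (1) with $\eta=1/2$ and $\Gamma(\theta,u)=\omega(\theta(1+u))/\omega(\theta)$, where $\theta$ is $z$ clipped to $[1/2,6]$. The revenue is a linear combination of the totals $p_lX_l$ and $p_lY_l$. Its coefficients are fixed formulas in $(X_l,Y_l)_l$ using sums, products, quotients and $\omega$. By Lemma 1, the model has type $(\mathcal G,1)$ for a smooth family with $d=2s$ that does not depend on $a$ or the hidden sets.

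*The model is regular.* Drop the index $l$. The denominator at a distorted stage is
$$1+Y+X\omega(z)=(1+Y)\big(1+\chi(z)/q\big).$$
The left side is nondecreasing in $Y$, and the right side is nondecreasing in $X$. So the probability of passing is nonincreasing in $S$, as is that of buying a given product outside $A$.

An offered product in $A$ is bought with probability
$$\frac qa\cdot\frac{\omega(z)}{(1+Y)(1+\chi(z)/q)}=\frac qa\cdot\frac{\chi(z)}{X\,(q+\chi(z))}.$$
The left side is nonincreasing in $X$, and the right side is nonincreasing in $Y$. Plain stages are regular too. Every overall choice probability, including no purchase, is a nonnegative combination of products of stage probabilities. Hence the model is regular.

*The hidden assortment is good.* Offer $\bigcup_lA_l$. Each distorted stage is passed with probability at least $(1+2/q)^{-1}$. Each plain stage yields a purchase with probability $q/(q+1)\ge(1+2/q)^{-1}$. Since $\sum_i\alpha_ip_i=p_1\Lambda$,
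$$r^\star\ge p_1\Lambda\,(1+2/q)^{-s}. \tag{5}$$

*Balanced assortments are poor and uninformative.* Call $S$ balanced if $z_l\le1$ for all $l$. Then every stage acts as a plain stage, so the choice probabilities do not depend on the hidden sets. Let $\pi_l$ be the purchase probability at stage $l$. The classes $i\ge l$ have total mass $p_1/p_l$, so
$$r(S)=\sum_{l}p_l\cdot\frac{p_1}{p_l}\,\pi_l\prod_{l'<l}(1-\pi_{l'})\le p_1. \tag{6}$$

For fixed $S$, we have $z_l>1$ exactly when $|S_l\cap A_l|$ exceeds its mean $|S_l|/(q+1)$ by more than $a/(q(q+1))$. By Hoeffding's inequality for sampling without replacement [14], $S$ is unbalanced with probability at most $s\,e^{-2cn}$, where $c=1/(s\,q^2(q+1)^3)$.

*Conclusion.* Fix the algorithm's random bits and run it on the model in which all stages are plain. Its queries and output form at most $e^{cn}+1$ fixed sets. With probability at least $1-s(e^{cn}+1)e^{-2cn}$ over the hidden sets, all of them are balanced. In that event the algorithm behaves identically on the true model, and by (6) it earns at most $p_1$.

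By (5), its expected fraction of $r^\star$ is at most $(1+\epsilon/2)/\Lambda+o(1)$ as $a\to\infty$. Since $\Lambda\ge1$, this is at most $1/\Lambda+\epsilon$ for large $a$. Averaging over the random bits shows that some fixed choice of the hidden sets satisfies the same bound. ∎
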